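\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\All}{\mathit{All}}

\begin{document}

\title{A Short Proof for Qualitative Multi-Target Reachability\\ in Ordered Branching MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Etessami and Martinov proved that almost-sure and limit-sure reachability of $k$ target non-terminals in an Ordered Branching Markov Decision Process (OBMDP) $\A$, under strategies that see the ancestor history of a node, can each be decided in time $4^k\cdot|\A|^{O(1)}$, together with randomized witness strategies. We give a short, self-contained proof of both results.

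One pruning algorithm solves the two problems. It works on pairs consisting of a non-terminal and a set of outstanding targets. For almost-sure reachability it keeps a pair if \emph{every} outstanding target passes a simple graph test, and for limit-sure reachability if \emph{some} outstanding target passes the same test. The proof needs no decomposition into components and no prior algorithm for a single target. It also gives running time $3^k\cdot|\A|^{O(1)}$ and deterministic witness strategies.
\end{abstract}

\section{Introduction}

An Ordered Branching Markov Decision Process (OBMDP) is a context-free grammar in which some rules are chosen by chance and others by a controller. It grows a random, possibly infinite, ordered tree from a start non-terminal. When the controller chooses a rule at a node, it sees the \emph{ancestor history} of that node, that is, the labels and the left and right turns on the path from the root. It does not see the rest of the tree.

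Given a set $K$ of $k$ target non-terminals, the controller wants all of them to occur in the tree. The \emph{almost-sure} problem asks whether some strategy achieves this with probability $1$. The \emph{limit-sure} problem asks whether the probability can be made arbitrarily close to $1$. Etessami and Martinov \cite{EM} showed that the two problems differ and are NP-hard. Their main result \cite[Theorems 4.1 and 5.1]{EM} solves each of them in time $4^k\cdot|\A|^{O(1)}$, for all start non-terminals and all subsets of $K$, and constructs randomized witness strategies.

We reprove this result in full (Theorems \ref{thm:ls} and \ref{thm:as}), with $3^k$ in place of $4^k$ and with deterministic strategies. Call a pair $(T,S)$ a \emph{task}, to be read as ``generate all targets in $S$ from $T$''. A node carries out its task by handing the targets on to its children. Relative to a set $W$ of tasks, a target $q\in S$ is \emph{available} at $(T,S)$ if the controller can make an attempt at $q$, and can also give up $q$, without creating a task outside $W$. We show that:
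\begin{itemize}[itemsep=0pt]
\item the almost-sure tasks form the largest set $W$ in which \emph{every} target of each task is available;
\item the limit-sure tasks form the largest set $W$ in which \emph{some} target of each non-empty task is available.
\end{itemize}
Both sets are found by deleting tasks that violate the condition. The witness strategy keeps making attempts at available targets and gives up a target after $N$ attempts. A large $N$ serves for the limit-sure problem, and $N=\infty$ for the almost-sure problem.

\medskip
\noindent\textbf{Related work.}
The proof in \cite{EM} is the only earlier one we know of. It starts from the single-target algorithm of Etessami, Stewart and Yannakakis \cite{ESY} and from a separate algorithm for joint reachability with positive probability. It then analyses two eleven-step procedures, one built on maximal end-components and the other on strongly connected components, each with its own strategy construction and its own induction over the components. Here the two descriptions above replace all of this, and no result of \cite{EM} or \cite{ESY} is assumed.

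Several ingredients are borrowed. Dividing the targets between the children of a branching node comes from \cite{EM}, as does making many attempts at some targets before turning to the others. Following one line of descent that keeps producing fresh attempts is the ``queen and workers'' idea of \cite{ESY}. Pruning until the target is reachable by safe moves is the classical method for almost-sure reachability in finite MDPs (see \cite[Section 10.6]{BK}). Recording the outstanding targets in the state is standard for generalized reachability \cite{FH}. Joining finite witnesses for several goals in turn is familiar from tableaux for branching-time logic \cite{EH}. Our contribution is the every/some characterization and its direct proof.

\medskip
\noindent\textbf{Organization of the paper.}
Section 2 recalls the model. Section 3 describes the pruning algorithm. Sections 4 and 5 show that its two variants solve the limit-sure and the almost-sure problem.

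\section{Background}

\begin{definition}
An \textbf{OBMDP} $\A$, in simple normal form, has a set $V$ of $n$ non-terminals. Each $T\in V$ is of one of three kinds.
\begin{itemize}[itemsep=0pt]
\item \textsf{L}-form: $T$ has rules $T\xrightarrow{p}U$, whose positive rational probabilities $p$ add up to $1$.
\item \textsf{M}-form: $T$ has a non-empty set of actions, and one rule $T\xrightarrow{a}U$ for each action $a$.
\item \textsf{Q}-form: $T$ has the single rule $T\to U_1\,U_2$.
\end{itemize}
Different rules of $T$ have different right-hand sides. We write $|\A|$ for the bit length of $\A$.
\end{definition}

This is the form for which plays and strategies are defined in \cite{EM}. A general OBMDP, in which an action selects a distribution on strings of non-terminals, is an abbreviation: give each action its own \textsf{L}-form non-terminal, and spell out each long string by a chain of \textsf{Q}-form non-terminals. This adds linearly many non-terminals. We treat the empty right-hand side $\varnothing$ as a non-target member of $V$ with the rule $\varnothing\xrightarrow{1}\varnothing$, so that every node has a child. The \emph{dependency graph} has an edge from $T$ to each non-terminal on the right-hand side of a rule of $T$.

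The \emph{ancestor history} of a node lists the labels on the path from the root to that node, and says of each step whether it leads to a left, a right or an only child. A \emph{strategy} $\sigma$ maps each ancestor history ending in an \textsf{M}-form non-terminal to a distribution on its actions. It is \emph{deterministic} if all these distributions are point masses. Starting from a root labelled $T$, at depth $0$, each node independently draws a rule, according to the rule probabilities or to $\sigma$, and receives the right-hand side as its children. The resulting tree is the \emph{play}. We write $Pr_T^\sigma$ for its law, and $Pr_T^*[\cdot]=\sup_\sigma Pr_T^\sigma[\cdot]$.

Fix a set $K\subseteq V$ of $k\ge1$ \emph{targets}. Let $\Reach(q)$ be the event that some node is labelled $q$. For $S\subseteq K$ and $q\in K$ put
\[
\All(S)=\bigcap_{q\in S}\Reach(q),\qquad x_q(T,\sigma)=1-Pr_T^\sigma[\Reach(q)].
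\]
By the union bound, $Pr_T^\sigma[\All(S)]$ equals $1$ (or tends to $1$ along a sequence of strategies) if and only if $x_q(T,\sigma)$ equals $0$ (or tends to $0$) for every $q\in S$.

A strategy induces a \emph{residual} strategy at each possible child of the root, obtained by prefixing the first step to all histories. Let $q\ne T$. If $T$ is of \textsf{L}-form or \textsf{M}-form, let $p_U$ be the probability under $\sigma$ that the child of the root is $U$, and let $\sigma_U$ be the residual strategy there. Then
\begin{equation}\label{eq:sum}
x_q(T,\sigma)=\sum_U p_U\,x_q(U,\sigma_U).
\end{equation}
If $T\to U_1\,U_2$, with residual strategies $\sigma_1$ and $\sigma_2$, the two subtrees are independent, so
\begin{equation}\label{eq:prod}
x_q(T,\sigma)=x_q(U_1,\sigma_1)\cdot x_q(U_2,\sigma_2).
\end{equation}

\medskip
\noindent\textbf{Example 1} (from \cite{EM}). Let $K=\{R_1,R_2\}$, where both targets rewrite to $\varnothing$, and let
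\[
M\xrightarrow{a}B,\qquad M\xrightarrow{b}R_2,\qquad B\to M\,A,\qquad A\xrightarrow{1/2}R_1,\qquad A\xrightarrow{1/2}\varnothing .
\]
From $M$, playing $a$ exactly $N$ times and then $b$ produces both targets with probability $1-2^{-N}$. Probability $1$ is impossible: $R_2$ requires playing $b$ at some finite time, and the finitely many copies of $A$ created by then may all fail.

\section{Algorithm for computing the largest stable sets of tasks}

\begin{definition}
A \textbf{task} is a pair $(T,S)$ with $T\in V$ and $S\subseteq K$. Put $S^-=S\setminus\{T\}$. A \textbf{move} at $(T,S)$ is a list of tasks for the possible children, as follows.
\begin{itemize}[itemsep=0pt]
\item If $T$ is of \textsf{L}-form, there is one move. It lists $(U,S^-)$ for all rules $T\xrightarrow{p}U$.
\item If $T$ is of \textsf{M}-form, each rule $T\xrightarrow{a}U$ gives a move, consisting of $(U,S^-)$ alone.
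\item If $T\to U_1\,U_2$, each partition $S^-=S_1\uplus S_2$ into possibly empty parts gives a move, consisting of $(U_1,S_1)$ and $(U_2,S_2)$.
\end{itemize}
\end{definition}

\begin{definition}
Let $W$ be a set of tasks. The following notions are relative to $W$.
\begin{itemize}[itemsep=0pt]
\item A move is \textbf{safe} if all its tasks lie in $W$.
\item A \textbf{plan} from a task $t_0$ to $q\in K$ is a sequence $t_0,m_0,\dots,t_\ell,m_\ell$, with $\ell\ge0$, in which each $m_i$ is a safe move at the task $t_i$, each $t_{i+1}$ occurs in $m_i$, and the non-terminal of $t_\ell$ is $q$.
\item A target $q\in S$ is \textbf{available} at $(T,S)$ if there is a plan from $(T,S)$ to $q$, and $(T,S\setminus\{q\})\in W$.
\end{itemize}
The set $W$ is \textbf{$\exists$-stable} if at each $(T,S)\in W$ with $S\neq\emptyset$ some $q\in S$ is available. It is \textbf{$\forall$-stable} if at each such task every $q\in S$ is available.
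\end{definition}

The target sets along a plan to $q$ need not contain $q$. Thus a plan may look for $q$ below one child while the other child remains responsible for $q$.

\begin{figure}[ht]
\begin{enumerate}[label=\Roman*.,itemsep=0pt]
\item Let $W$ be the set of all tasks.
\item For each $S\subseteq K$, in order of non-decreasing size:
\begin{enumerate}[label=\arabic*.,itemsep=0pt]
\item While some task $(T,S)\in W$ violates the stability condition, delete it from $W$.
\item For each $(T,S)\in W$ and $q\in K$, store a plan from $(T,S)$ to $q$, if there is one.
\end{enumerate}
\item \textbf{Output} $W$ and the stored plans.
\end{enumerate}
\caption{The pruning algorithm. Step II.1 tests $\exists$-stability for the limit-sure problem and $\forall$-stability for the almost-sure problem.}
\label{fig:alg}
\end{figure}

\begin{proposition}\label{prop:alg}
There is a largest $\exists$-stable set $W_\exists$ and a largest $\forall$-stable set $W_\forall$. The algorithm in Figure \ref{fig:alg} computes either of them in time $3^k\cdot|\A|^{O(1)}$. For each task in the set and each target available there, it stores a plan with at most $n(k+1)$ tasks.
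\end{proposition}

\begin{proof}
Enlarging $W$ preserves availability. Hence, as long as $W$ contains a given stable set, no member of that set is deleted, and so the output contains every stable set. Plans and availability at $(T,S)$ involve only tasks whose target sets are subsets of $S$, and none of these is deleted after $S$ has been processed. So the output is stable and the stored plans remain valid.

A plan from $(T,S)$ runs through tasks with target set $S$ until it ends or passes to a task with a smaller target set, whose plans are already stored. Finding a plan is therefore a graph search on the $n$ tasks $(U,S)$, which have at most $2^{|S|}\cdot|\A|^{O(1)}$ moves. Each $S$ requires $O(kn^2)$ searches, and $\sum_{S\subseteq K}2^{|S|}=3^k$. The plans found in this way repeat no task. Target sets only shrink along a plan, so each of these plans has at most $n(k+1)$ tasks.
\end{proof}

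In Example 1, both variants delete $(R_2,K)$ and all $(A,S)$ with $S\ne\emptyset$, and keep $(M,\{R_2\})$ and $(B,\{R_2\})$. The only moves at $(M,K)$ and $(B,K)$ that can still be safe lead from $(M,K)$ to $(B,K)$, and from there to the pair $(M,K),(A,\emptyset)$. They make $R_1$ available, but not $R_2$. So $(M,K)\in W_\exists\setminus W_\forall$.

\section{Algorithm for deciding $Pr_T^*[\bigcap_{q\in K}\Reach(q)]\stackrel{?}{=}1$}

\begin{theorem}\label{thm:ls}
Let $\A$ be an OBMDP with a set $K$ of $k$ targets. For all $T\in V$ and $S\subseteq K$,
\[
Pr_T^*[\All(S)]=1\quad\Longleftrightarrow\quad(T,S)\in W_\exists .
\]
Hence all the sets $F_S=\{T\mid Pr_T^*[\All(S)]=1\}$ can be computed in time $3^k\cdot|\A|^{O(1)}$. Given $S$ and $\epsilon\in(0,1)$, in additional time polynomial in $|\A|$ and $\log(1/\epsilon)$ one obtains a description of a deterministic strategy $\sigma$ with $Pr_T^\sigma[\All(S)]\ge1-\epsilon$ for all $T\in F_S$.
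\end{theorem}

\begin{proof}
The time bound for computing $W_\exists$ is given by Proposition \ref{prop:alg}. Call $Pr_T^*[\All(S)]$ the \emph{value} of $(T,S)$. The implication from left to right follows from the next lemma.

\begin{lemma}\label{lem:ls}
The set $W$ of tasks of value $1$ is $\exists$-stable.
\end{lemma}

\begin{proof}
The set $W$ contains all tasks $(T,\emptyset)$ and is closed under removing targets. So it suffices to find, from each $(T,S)\in W$ with $S\ne\emptyset$, a plan to a member of $S$.

First, every $(T,S)\in W$ has a safe move. Take a sequence of strategies along which $x_q(T,\sigma)\to0$ for all $q\in S$. Pass to a subsequence along which the finitely many quantities on the right of \eqref{eq:sum} or \eqref{eq:prod} converge. In \eqref{eq:sum}, each $U$ with $\lim p_U>0$ has $x_q(U,\sigma_U)\to0$ for all $q\in S^-$, so $(U,S^-)\in W$. This covers all rules of an \textsf{L}-form $T$ and at least one rule of an \textsf{M}-form $T$. In \eqref{eq:prod}, for each $q\in S^-$ one of the two factors tends to $0$. Handing each $q$ to such a child gives a safe move.

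There are finitely many tasks, so we can fix $\theta\in[0,1)$ such that all tasks outside $W$ have value at most $\theta$. Call $(T,S)$ \emph{$d$-good} if, under some strategy from $T$, the probability that all members of $S$ occur at depth at most $d$ exceeds $\theta$. These probabilities increase to that of $\All(S)$ as $d\to\infty$. Hence a task lies in $W$ if and only if it is $d$-good for some $d$.

Let $(T,S)$ be $d$-good with $S\ne\emptyset$, and let $m$ be a safe move at it. We construct the plan by induction on $|S|$ and, for fixed $|S|$, on $d$. If $T\in S$, then $(T,S),m$ is a plan. Otherwise $d\ge1$ and $S^-=S$. It is then enough to find, in some safe move at $(T,S)$, a task that has a plan to a member of $S$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $T$ is of \textsf{L}-form or \textsf{M}-form. By averaging over the first step, $(U,S)$ is $(d-1)$-good for some rule from $T$ to $U$. This task occurs in a safe move, namely $m$ for \textsf{L}-form and $(U,S)$ itself for \textsf{M}-form. It has a plan by induction on $d$.
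\item $T\to U_1\,U_2$, and $m$ splits $S$ into two non-empty parts. Both tasks of $m$ have plans by induction on $|S|$.
\item $T\to U_1\,U_2$, and $m$ consists, up to symmetry, of $(U_1,S)$ and $(U_2,\emptyset)$. If the dependency graph has a path, possibly of length $0$, from $U_2$ to a member of $S$, then this path gives a plan from $(U_2,\emptyset)$, because all moves at tasks with empty target set are safe. If it has no such path, members of $S$ can occur only in the subtree of $U_1$. Then $(U_1,S)$ is $(d-1)$-good, and it has a plan by induction on $d$.\qedhere
\end{enumerate}
\end{proof}

For the converse we define a strategy that will also be used in Section 5. Let $W$ be $W_\exists$ or $W_\forall$, with its stored plans; both sets are $\exists$-stable. Let $(T,S)\in W$ and $N\in\mathbb N\cup\{\infty\}$. The strategy $\sigma_S^N$ gives each node a task in $W$, and each node is either \emph{free} or at some step of a plan. The root is free and receives $(T,S)$.
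\begin{enumerate}[label=(\alph*)]
\item A free node with a non-empty target set selects the available target $q$ to which its ancestors have launched the fewest plans, breaking ties by a fixed order on $K$. If that number is less than $N$, it \emph{launches} the stored plan from its task to $q$, and is at step $0$ of that plan. Otherwise it \emph{drops} $q$ from its task and starts again. The new task lies in $W$ because $q$ was available.
\item A node at step $i$ of a plan $t_0,m_0,\dots,t_\ell,m_\ell$ has task $t_i$ and executes $m_i$. If it is of \textsf{M}-form, it plays the action of $m_i$. Its children receive their tasks from $m_i$, and these lie in $W$ because $m_i$ is safe. If $i<\ell$ and a child receives $t_{i+1}$, that child (the left one, if both do) is at step $i+1$. All other children are free.
\item At and below a free node whose target set is or becomes empty, all target sets are empty and fixed arbitrary actions are played.
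\end{enumerate}
All these data are determined by the ancestor history of the node, which includes the root label $T$. So $\sigma_S^N$ is a single deterministic strategy that serves all $T$ with $(T,S)\in W$. It is described by $S$, $N$ and the output of the algorithm.

Fix $q\in S$. A node hands $q$ to at most one child, so the nodes that receive $q$ in their target set form a path $B_q$ starting at the root. This path can end only at a node that is labelled $q$ or drops $q$. If it is infinite, then infinitely many of its nodes launch plans, since plans are finite. Thus:
\begin{equation}\label{eq:alt}
\text{if $q$ does not occur, then $q$ is dropped on $B_q$ or infinitely many plans are launched on $B_q$.}
\end{equation}
Let $\lambda$ be the least rule probability in $\A$, and let $\delta=\lambda^{n(k+1)}$.

\begin{lemma}\label{lem:trials}
For every $r\in\mathbb N$, the probability under $\sigma_S^N$ that at least $r$ plans to $q$ are launched on $B_q$, and yet $q$ does not occur, is at most $(1-\delta)^r$.
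\end{lemma}

\begin{proof}
Reveal the play in rounds, one for each plan launched on $B_q$, in order of depth. A round reveals only the rules drawn at the nodes that execute this plan. This determines the next free node of $B_q$, if there is one, and the plan it launches, if any. It reveals no draw at or below that node. A plan can be interrupted only at an \textsf{L}-form node, where it continues with probability at least $\lambda$. So, conditioned on all earlier rounds, each plan reaches its last task with probability at least $\delta$. For a plan to $q$, this produces a node labelled $q$. The event in the lemma requires that the first $r$ plans to $q$ all be launched and interrupted, which has probability at most $(1-\delta)^r$.
\end{proof}

Now take $W=W_\exists$ and $N$ finite. At most $kN$ plans are launched on any path. So by \eqref{eq:alt}, if $q$ does not occur then it is dropped, which happens only after $N$ plans to $q$ have been launched on $B_q$. Lemma \ref{lem:trials} and the union bound give
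\[
Pr_T^{\sigma_S^N}[\All(S)]\ \ge\ 1-k(1-\delta)^N .
\]
This is at least $1-\epsilon$ for $N=\lceil1/\delta\rceil\cdot\lceil\log_2(k/\epsilon)\rceil$, a number that can be computed in binary within the stated time. In particular, every task in $W_\exists$ has value $1$.
\end{proof}

\section{Algorithm for deciding $\stackrel{?}{\exists}\sigma:\ Pr_T^\sigma[\bigcap_{q\in K}\Reach(q)]=1$}

\begin{theorem}\label{thm:as}
Let $\A$ be an OBMDP with a set $K$ of $k$ targets. For all $T\in V$ and $S\subseteq K$,
\[
\exists\sigma:\ Pr_T^\sigma[\All(S)]=1\quad\Longleftrightarrow\quad(T,S)\in W_\forall .
\]
Hence all the sets $F'_S=\{T\mid\exists\sigma:\ Pr_T^\sigma[\All(S)]=1\}$ can be computed in time $3^k\cdot|\A|^{O(1)}$. Within the same time one obtains, for each $S$, a description of a deterministic strategy $\sigma$ with $Pr_T^\sigma[\All(S)]=1$ for all $T\in F'_S$.
\end{theorem}

\begin{proof}
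The time bound is again given by Proposition \ref{prop:alg}. Say that $\sigma$ \emph{wins} $(T,S)$ if $x_q(T,\sigma)=0$ for all $q\in S$. The implication from left to right follows from the next lemma.

\begin{lemma}\label{lem:as}
The set $W$ of tasks won by some strategy is $\forall$-stable.
\end{lemma}

\begin{proof}
Suppose that $\sigma$ wins $(T,S)$, and consider a child of the root that appears with positive probability. Then some safe move at $(T,S)$ gives this child a task that its residual strategy wins. Indeed, \eqref{eq:sum} shows that $\sigma_U$ wins $(U,S^-)$ whenever $p_U>0$. In \eqref{eq:prod}, for each $q\in S^-$ one of the factors is $0$, and we hand $q$ to such a child.

Now let $q\in S$. There are countably many ancestor histories, so some history ending in $q$ appears with positive probability under $\sigma$. Extend it by one more step of positive probability. Apply the previous paragraph at each step of this history, to the current task and residual strategy. The tasks and moves obtained form a plan from $(T,S)$ to $q$. Since $\sigma$ also wins $(T,S\setminus\{q\})$, the target $q$ is available.
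\end{proof}

Conversely, let $(T,S)\in W_\forall$ and $q\in S$, and play $\sigma_S^\infty$ with $W=W_\forall$. Suppose that $q$ does not occur. No target is ever dropped, so by \eqref{eq:alt} infinitely many plans are launched on $B_q$. At each of these launches $q$ is available, by $\forall$-stability. If only a finite number $c$ of them were plans to $q$, rule (a) would allow at most $c+1$ plans to each other target on $B_q$, a contradiction. So infinitely many plans to $q$ are launched on $B_q$. Lemma \ref{lem:trials} now gives $x_q(T,\sigma_S^\infty)\le(1-\delta)^r$ for every $r$. Hence $\sigma_S^\infty$ wins $(T,S)$.
\end{proof}

For $k=1$ the two stability conditions are the same. Theorems \ref{thm:ls} and \ref{thm:as} therefore also recover, for OBMDPs, the result of \cite{ESY} that almost-sure and limit-sure reachability of a single target coincide and are decidable in polynomial time.

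\begin{thebibliography}{9}

\bibitem{BK}
C.~Baier and J.-P. Katoen.
\newblock \emph{Principles of Model Checking}.
\newblock MIT Press, 2008.

\bibitem{EH}
E.~A. Emerson and J.~Y. Halpern.
\newblock Decision procedures and expressiveness in the temporal logic of branching time.
\newblock \emph{Journal of Computer and System Sciences}, 30(1):1--24, 1985.

\bibitem{EM}
K.~Etessami and E.~Martinov.
\newblock Qualitative multi-objective reachability for ordered branching MDPs.
\newblock In \emph{Reachability Problems (RP)}, 2020. Theorem numbers refer to the full version, arXiv:2008.10591.

\bibitem{ESY}
K.~Etessami, A.~Stewart, and M.~Yannakakis.
\newblock Greatest fixed points of probabilistic min/max polynomial equations, and reachability for branching Markov decision processes.
\newblock \emph{Information and Computation}, 261, 2018. arXiv:1502.05533.

\bibitem{FH}
N.~Fijalkow and F.~Horn.
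\newblock The surprizing complexity of generalized reachability games.
\newblock arXiv:1010.2420, 2010.

\end{thebibliography}

\end{document}
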